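# Necessary and Sufficient Conditions for Spectral Decorrelation of Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-by-frequency correlation analysis of a stationary time series relies on its Fourier components becoming uncorrelated as the window length $n$ grows. This property is usually derived from absolute summability of the covariances. We determine exactly when it holds, for real series of fixed dimension whose marginal spectral measures have infinite support and no atom at frequency zero. The largest correlation between components at distinct Fourier frequencies tends to zero if and only if the spectral measure is *symmetric*, meaning that short adjacent arcs of equal length carry asymptotically equal mass. The equivalence preserves every rate $\varphi(n)\downarrow0$ for which $n^\alpha\varphi(n)$ is nondecreasing for some $\alpha<1$. Decorrelation at such a rate forces a spectral density to exist if and only if $\sum\varphi(n)^2/n<\infty$. When this sum diverges, we construct a perfectly predictable Gaussian series that decorrelates at rate $\varphi$, yet whose population correlation graph at almost every frequency is complete for infinitely many $n$ and empty for infinitely many $n$.

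## 1 Introduction

Dependence among sensor, neural or financial time series is often analyzed one frequency at a time. In the spectral hub screening method of Firouzi, Wei and Hero [4], each series is cut into windows of length $n$ and the Discrete Fourier Transform (DFT) of each window is computed. A correlation graph is then built at every frequency and searched for vertices of high degree, called hubs. The frequencies are treated separately on the strength of Theorem 1 of [4], which bounds the correlation between distinct DFT components when the covariances are absolutely summable. Its proof divides by the limiting variances, so it also needs spectral densities that do not vanish. We ask how far the hypothesis and the rate in that theorem can be improved.

Earlier work assumes regularity of the series or its spectrum and deduces properties of the DFT. Toeplitz theory gives decorrelation on average over frequencies [6, 10]. Peligrad and Wu [11] prove a central limit theorem at almost every frequency for regular sequences, which always have a spectral density. Under long memory, the components at the lowest Fourier frequencies remain correlated [8, 12]. The closest result is that of Lahiri [9], who characterizes the spacings between frequencies that give asymptotic independence, for spectral densities of a prescribed short- or long-memory form. Screening uses all Fourier frequencies, so it calls for a characterization of the spectra that decorrelate uniformly over them. To our knowledge none has been given.

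Theorem 1 gives one, in any fixed dimension, for marginal spectra with infinite support and no atom at zero. Uniform decorrelation is equivalent to symmetry of the spectral measure, and rates in the class described in the abstract are preserved in both directions. Symmetric measures come from conformal mapping and have been studied through their harmonic extensions [1, 2, 3]. Most of the work lies in proving necessity. A single window length leaves much of the spectrum undetermined, and the correlations are normalized by variances on which we have no prior control.

The characterization lets us apply classical harmonic analysis to locate the rates at which decorrelation forces mixing, a continuous spectrum, or summable covariances (Theorem 2). It also shows that decorrelation does not guarantee that "the hubs at frequency $x$" are well defined (Theorem 3).

Section 2 gives definitions and basic properties of symmetric measures. Section 3 proves the characterization and derives the critical rates. Section 4 treats hub screening, and Section 5 gives examples showing the role of the assumptions.

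### 1.1 Notation

Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and $\|x\|$ is the distance from $x$ to the nearest integer. We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $B(x,h)=\{y:\|y-x\|\le h\}$. Arcs are half-open, and $|I|$ is the length of $I$. Covariances are conjugate-linear in the second argument.

Positive constants $c,C$ may change from line to line. They may depend on the law of the series and on other fixed choices, but never on window lengths, frequencies or arcs. We write $u\asymp v$ if $cv\le u\le Cv$.

## 2 Spectral Measures and Fourier Components

### 2.1 Definitions

Let $X^{(1)},\dots,X^{(p)}$ be real and jointly second-order stationary, with $p$ fixed. The matrix spectral measure $\mu=(\mu_{ij})$ is defined by
$$c_{ij}(t)=\operatorname{cov}\big(X^{(i)}(t),X^{(j)}(0)\big)=\int_{\mathbb T}e(tx)\,d\mu_{ij}(x).$$
Each $\mu_{ii}$ is positive and even. With $i,j$ understood, put $M(E)=(\mu_{ii}(E)\mu_{jj}(E))^{1/2}$, so that $|\mu_{ij}(E)|\le M(E)$. Our standing assumption is the following.

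**(A)** Each $\mu_{ii}$ has infinite support, and $\mu_{ii}(\{0\})=0$.

The first part ensures that all DFT components have positive variance. The second says that the sample mean is consistent in mean square.

The DFT of window number $s$ is
$$Y^{(i)}_{n,s}(k)=n^{-1/2}\sum_{t=0}^{n-1}X^{(i)}(sn+t)\,e(-kt/n),\qquad k\in\mathbb Z/n\mathbb Z,$$
and $Y_n^{(i)}=Y^{(i)}_{n,0}$. For $n\ge2$ define
$$\varepsilon_n=\max_{i,j}\ \max_{k\ne l}\ \big|\operatorname{cor}\big(Y_n^{(i)}(k),Y_n^{(j)}(l)\big)\big|,$$
and let $\varepsilon_n'$ be the same maximum restricted to $l=k+1$. With $D_n(x)=\sum_{t=0}^{n-1}e(tx)$,
$$\operatorname{cov}\big(Y^{(i)}_{n,s}(k),Y^{(j)}_{n,s'}(l)\big)=\int K\,d\mu_{ij},\qquad K(x)=\frac{e((s-s')nx)}{n}D_n(x-\tfrac kn)\overline{D_n(x-\tfrac ln)}.\tag{1}$$
Summation by parts gives
$$|D_n(x)|+n^{-1}|D_n'(x)|\le Cn/(1+n\|x\|).\tag{2}$$

A *gauge* is a nonincreasing function $\varphi:[1,\infty)\to(0,1]$ that tends to zero and for which $u^\alpha\varphi(u)$ is nondecreasing for some $\alpha\in(0,1)$. Examples are $u^{-\alpha}$ and $(1+\log u)^{-1/2}$.

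We call $\mu$ *$\varphi$-symmetric* if, for all $i,j$ and all adjacent arcs $I,I'$ of equal length, taken in either order,
$$|\mu_{ij}(I)-\mu_{ij}(I')|\le C\varphi(1/|I|)\,M(I).\tag{3}$$
We call $\mu$ *symmetric* if the left side is $o(M(I))$, uniformly as $|I|\to0$. For $p=1$ this says that $\mu(I')/\mu(I)\to1$ uniformly. The term is unrelated to evenness.

A bounded function $\omega\ge0$ on $[1,\infty)$ that tends to zero is $O(\varphi)$ for some gauge. Indeed, one can normalize $\sup_{v\ge1}(\omega(v)+1/v)\min\{1,(v/u)^{1/2}\}$. If $\mu$ is symmetric, comparing consecutive cells of a fine equipartition shows that $\mu_{ii}$ is bounded below on arcs of any fixed length. Hence $\mu$ is symmetric if and only if it is $\varphi$-symmetric for some gauge.

### 2.2 Properties of Symmetric Measures

For a given $n$, put $J_r=[r/n,(r+1)/n)$ and $d(r,k)=1+n\|(r-k)/n\|$.

**Lemma 1.** *Assume (A), let $\mu$ be $\varphi$-symmetric, and fix $\beta>0$. For all arcs $J\subset I$ and all $n,r,k$,*
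$$\Big|\mu_{ij}(J)-\frac{|J|}{|I|}\mu_{ij}(I)\Big|\le C\varphi(1/|I|)M(I),\tag{4}$$
$$\mu_{ii}(J_r)\le C\,d(r,k)^\beta\mu_{ii}(J_k),\tag{5}$$
$$|\mu_{ij}(J_r)-\mu_{ij}(J_k)|\le C\varphi(n)\,d(r,k)^{\alpha+\beta}M(J_k).\tag{6}$$

*Proof.* By (3), each half of an arc carries at most a fixed fraction $\theta<1$ of its $\mu_{ii}$-mass. So $\mu$ has no atoms, and $\mu_{ii}$ is bounded below on arcs of any fixed length.

Let $F$ be the distribution function of $\mu_{ij}$ on $I$, and let $F_g$ be its piecewise linear interpolant on the partition of $I$ into $2^g$ equal arcs. By (3),
$$\sup|F_{g+1}-F_g|\le C\varphi(1/|I|)\,\theta^gM(I).$$
Summing over $g$ bounds $F-F_0$ and proves (4).

Write $d=d(r,k)$ and choose an arc of length $d/n$ containing $J_r$ and $J_k$. Join each of $J_r,J_k$ to it by a chain of nested arcs whose lengths double, except for a possibly smaller last step. Each chain has at most $1+\log_2d$ steps.

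By (4), a step changes the average density $\mu_{ii}(J)/|J|$ by a factor in $[2^{-\beta/2},2^{\beta/2}]$, provided the arcs are shorter than some $h_\beta$. The other steps are bounded in number, and their factors are bounded above and below. Hence the average density on every arc of both chains is at most $Cd^\beta n\mu_{ii}(J_k)$, which proves (5).

By (4) again, each step changes the average density of $\mu_{ij}$ by at most
$$C\varphi(n/d)\,d^\beta nM(J_k)\le C\varphi(n)\,d^{\alpha+\beta}nM(J_k).$$
Summing gives (6) with an extra factor $1+\log d$, which is absorbed because $\beta$ is arbitrary. ∎

## 3 Characterization of Spectral Decorrelation

Sections 3.1 and 3.2 extract information about $\mu$ from the correlations between neighboring frequencies. Section 3.3 contains the main theorem, and Section 3.4 gives its consequences for rates.

### 3.1 Decorrelation Forces Doubling

The kernel (1) for two neighboring frequencies has constant phase away from those frequencies. A small correlation therefore requires enough nearby mass to cancel the distant mass. The kernel vanishes at the other Fourier frequencies, so we average over window lengths. The zero at the origin is shared by all window lengths and needs a separate argument.

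**Lemma 2.** *Assume (A) and $\varepsilon_n'\to0$, and let $\nu=\mu_{ii}$. There is $\gamma\in(0,1)$ such that, for all $x$, $h>0$ and $R\ge1$,*
$$\nu(B(x,Rh))\le CR^{2-\gamma}\nu(B(x,h)),\tag{7}$$
$$\nu(B(x,Rh))\ge cR^{\gamma}\nu(B(x,h))\quad\text{if }Rh\le1.\tag{8}$$
*Moreover, $\operatorname{var}Y_n^{(i)}(k)\le Cn\,\nu(B(k/n,1/n))$.*

*Proof.* Define
$$q_{n,k}(x)=\frac{\sin\pi nx}{n\sin\pi(x-k/n)},\qquad q_k(y)=\frac{\sin\pi y}{\pi(y-k)}.$$
Then $|q_{n,k}|\le1$, and for $s=s'$ the kernel (1) equals $n\,e(\frac{k-l}{2n})\,q_{n,k}q_{n,l}$.

For each integer $k$, the principal value of $\int_{\mathbb R}\sin^2(\pi y)/(y-k)\,dy$ is zero. Partial fractions give $\int_{\mathbb R}q_1q_2\,dy/y=0$, and therefore
$$\int_{\mathbb R}q_1q_2\frac{dy}{|y|}=2\int_{y<0}q_1q_2\frac{dy}{|y|}>0.$$
Fix $\epsilon\in(0,1/20]$ so small that
$$\kappa=\int_{\mathbb R}\big[q_1q_2-\epsilon(q_1^2+q_2^2)\big]\frac{dy}{|y|}>0.$$
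For all large $n$ we have $\varepsilon_n'\le\epsilon$, and hence, for every $k$,
$$\int Q_{n,k}\,d\nu\le0,\qquad Q_{n,k}=q_{n,k}q_{n,k+1}-\epsilon(q_{n,k}^2+q_{n,k+1}^2).\tag{9}$$

*Step 1: mass near the origin.* For large integers $N$ put
$$H_N(x)=\sum_{n\ge N}\frac{Q_{n,1}(x)+Q_{n,1}(-x)}{n}.$$
For $k=1,2$ we have $|q_{n,k}(x)|\le C\min\{n\|x\|,(n\|x\|)^{-1}\}$. Thus the sum of the absolute values of the terms is at most $C(1+N\|x\|)^{-2}$, and (9) gives $\int H_N\,d\nu\le0$.

For small $x>0$, $H_N(x)$ is the integral over $y>0$ of the step function equal to $[Q_{n,1}(x)+Q_{n,1}(-x)]/(nx)$ on $[nx,(n+1)x)$ for $n\ge N$, and zero elsewhere. This function is dominated by $C\min\{y,y^{-3}\}$. Also $q_{n,k}(\pm x)\to q_k(\pm y)$ when $n\to\infty$ and $nx\to y$. By dominated convergence, $H_N(x)\to\kappa$ whenever $N\to\infty$ and $Nx\to0$.

So there is $\eta\in(0,1)$ such that $H_N\ge\kappa/2$ on $0<\|x\|\le\eta/N$ for all large $N$. Since $\nu(\{0\})=0$,
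$$\nu(B(0,\eta/N))\le C\int_{\|x\|>\eta/N}\frac{d\nu(x)}{(1+N\|x\|)^2}.\tag{10}$$

*Step 2: averaging over window lengths.* Fix $x_0$. For $N\le n<2N$, let $k$ be an integer nearest to $nx_0$. Outside $B(x_0,5/N)$ we have $|\sin\pi(x-k/n)|\ge8/n$, and replacing $k$ by $k+1$ changes this sine by at most $\pi/n$. There $q_{n,k+1}$ is $q_{n,k}$ times a factor in $[1/2,2]$, so $Q_{n,k}\ge q_{n,k}^2/4$. Since $Q_{n,k}\ge-2$ everywhere, (9) yields
$$\int q_{n,k}^2\,d\nu\le9\,\nu(B(x_0,5/N)).$$
Now $q_{n,k}(x)^2\ge c\sin^2(\pi nx)(1+N\|x-x_0\|)^{-2}$, and
$$\frac1N\sum_{n=N}^{2N-1}\sin^2\pi nx\ge\frac12\Big(1-\frac{|D_N(x)|}{N}\Big)\ge c\qquad\text{for }\|x\|>\eta/N.$$
Averaging over $n$ therefore proves
$$\int\frac{d\nu(x)}{(1+N\|x-x_0\|)^2}\le C\nu(B(x_0,5/N))\tag{11}$$
with the integral restricted to $\|x\|>\eta/N$. The omitted part is at most $C(1+N\|x_0\|)^{-2}\nu(B(0,\eta/N))$. By (10) and the inequality
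$$1+N\|x-x_0\|\le(1+N\|x\|)(1+N\|x_0\|),$$
it is at most a constant times the restricted integral. Thus (11) holds in full for all large $N$.

*Step 3: growth bounds.* Taking $N=\lceil5/h\rceil$ in (11) gives, for small $h$,
$$\sum_{g\ge0}4^{-g}\nu(B(x,2^gh))\le C\nu(B(x,h)).$$
This extends to all $h$, because (11) also bounds the mass of balls of fixed radius from below. Applied at radius $2^gh$, it shows that the tails $T_g$ of the series satisfy $T_g\le C(T_g-T_{g+1})$. They therefore decay geometrically, which is (7).

For $h\le1/8$, the ball $B(x,4h)$ contains the disjoint balls $B(x,h)$ and $B(x+3h,h)$, whose masses are comparable by (7). Hence $\nu(B(x,4h))\ge(1+c)\nu(B(x,h))$, which gives (8) after decreasing $\gamma$. The variance bound follows from (1), (2) and (7) by summing over dyadic annuli. ∎

Write $M_N(x)=M(B(x,1/N))$ for real $N\ge1$. Under the hypotheses of Lemma 2, for $1\le N\le N'$,
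$$c\Big(\frac{N'}N\Big)^{\gamma}\le\frac{M_N(x)}{M_{N'}(x)}\le C\Big(\frac{N'}N\Big)^{2-\gamma},\qquad M_N(y)\le C(1+N\|x-y\|)^2M_N(x).\tag{12}$$

### 3.2 Recovering the Covariances from Neighboring Frequencies

Fix $i,j$ and put $\Gamma_n(k)=\operatorname{cov}(Y_n^{(i)}(k),Y_n^{(j)}(k+1))$. In the double sum defining $\Gamma_n(k)$, the terms of lag $t$ form a geometric series. Summing it gives
$$\Gamma_n(k)=\frac1n\sum_{|t|<n}\operatorname{sgn}(t)\,c_{ij}(t)\,\frac{1-e(-t/n)}{1-e(1/n)}\,e(-kt/n).$$
Pairing the lags $t$ and $t-n$ and inverting the DFT, we obtain
$$c_{ij}(t)-c_{ij}(t-n)=\frac{1-e(1/n)}{1-e(-t/n)}\sum_{k=0}^{n-1}\Gamma_n(k)e(kt/n),\qquad0<t<n.\tag{13}$$
This is a form of the known conversion of Toeplitz matrices to Cauchy-like matrices [5]. The next lemma separates the two lags in (13) by combining many window lengths, while staying localized in frequency.

**Lemma 3.** *Assume (A) and $\varepsilon_n'=O(\varphi(n))$ for a gauge $\varphi$. Let $\psi$ be smooth and supported in $\{1/2\le|y|\le4\}$. For $N=1,2,4,\dots$ and all $x$,*
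$$\Big|\sum_t\psi(t/N)\,c_{ij}(t)\,e(-tx)\Big|\le C\varphi(N)\,N M_N(x).$$

*Proof.* Since $c_{ij}(-t)=c_{ji}(t)$ is real, conjugation reduces the claim to the case where $\psi$ is supported in $[1/2,4]$. Fix a smooth $b\ge0$ supported in $[1/2,2]$ with $b(1)>0$, and define
$$Z_N=\sum_sb(s/N)\asymp N,\qquad A_N^\pm=Z_N^{-1}\sum_sb(s/N)\,c_{ij}(\pm s).$$
Group the pairs $(t,s)$ by $n=t+s$ and apply (13):
$$\begin{aligned}
S&:=\sum_t\psi(t/N)\big(c_{ij}(t)-A_N^-\big)e(-tx)\\
&=Z_N^{-1}\sum_{t,s}\psi(t/N)\,b(s/N)\big(c_{ij}(t)-c_{ij}(-s)\big)e(-tx)\\
&=Z_N^{-1}\sum_{N<n\le6N}(1-e(1/n))\sum_{k=0}^{n-1}\Gamma_n(k)\sum_t\Psi_{n/N}(t/N)\,e\big(t(k/n-x)\big).
\end{aligned}$$
Here $\Psi_\lambda(y)=\psi(y)b(\lambda-y)/(1-e(-y/\lambda))$. On its support $y/\lambda\in[1/5,8/9]$, so $\Psi_\lambda$ is bounded in $C^4$ uniformly for $1\le\lambda\le6$. By Poisson summation, the innermost sum is at most $CN(1+N\|x-k/n\|)^{-4}$ in modulus. Lemma 2 and (12) give
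$$|\Gamma_n(k)|\le C\varphi(N)\,N(1+N\|x-k/n\|)^2M_N(x).$$
Summing over $k$ and $n$,
$$|S|\le C\varphi(N)\,NM_N(x).\tag{14}$$

It remains to bound $A_N^-$. Apply (14) at $x=0$ with $\psi=b$ and with $\psi=b(\cdot/2)$. This gives
$$|A_N^+-A_N^-|+|A_{2N}^+-A_N^-|\le C\varphi(N)M_N(0).$$
By bounded convergence, $A_N^+\to\mu_{ij}(\{0\})=0$. Telescoping and using (12),
$$|A_N^-|\le C\varphi(N)\sum_{g\ge0}M_{2^gN}(0)\le C\varphi(N)(1+N\|x\|)^2M_N(x).$$
Since $|\sum_t\psi(t/N)e(-tx)|\le CN(1+N\|x\|)^{-4}$, the lemma follows from (14). ∎

### 3.3 The Necessary and Sufficient Condition

**Theorem 1.** *Assume (A), and let $\varphi$ be a gauge. The following are equivalent:*

*(a) $\mu$ is $\varphi$-symmetric;*

*(b) $\varepsilon_n=O(\varphi(n))$;*

*(c) $\varepsilon_n'=O(\varphi(n))$.*

*In particular, $\varepsilon_n\to0$ if and only if $\mu$ is symmetric. Under (a), for every fixed number $m$ of consecutive windows,*
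$$\operatorname{cor}\big(Y^{(i)}_{n,s}(k),Y^{(j)}_{n,s'}(l)\big)=O(\varphi(n))\tag{15}$$
*uniformly over $0\le s,s'<m$ and $(s,k)\ne(s',l)$.*

*Proof.* We first show that (a) implies (15), and hence (b). When $(s,k)\ne(s',l)$, the kernel (1) has Lebesgue integral zero. Therefore
$$\int K\,d\mu_{ij}=\sum_r\int_{J_r}K\,\big(d\mu_{ij}-n\mu_{ij}(J_r)\,dx\big)+\sum_rn\big(\mu_{ij}(J_r)-\mu_{ij}(J_k)\big)\int_{J_r}K\,dx.$$
By (2), on $J_r$ we have $|K|+|K'|/n\le Cn/(d(r,k)d(r,l))$. Take $\beta=(1-\alpha)/4$ in Lemma 1. Integrate the first sum by parts and apply (4) and (5). Apply (6) to the second sum. The result is
$$\Big|\int K\,d\mu_{ij}\Big|\le C\varphi(n)\,nM(J_k)\sum_rd(r,k)^{\alpha+\beta-1}d(r,l)^{-1}.$$
By (5), $M(J_k)\le Cd(k,l)^{\beta/2}(\mu_{ii}(J_k)\mu_{jj}(J_l))^{1/2}$. Also $d(k,l)\le d(r,k)d(r,l)$, and since $\alpha+2\beta<1$,
$$\sum_rd(r,k)^{\alpha+3\beta/2-1}d(r,l)^{\beta/2-1}\le2\sum_rd(r,0)^{\alpha+2\beta-2}\le C.$$
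Thus the covariance has modulus at most $C\varphi(n)\,n(\mu_{ii}(J_k)\mu_{jj}(J_l))^{1/2}$. Finally,
$$\operatorname{var}Y^{(i)}_{n,s}(k)\asymp n\mu_{ii}(J_k).\tag{16}$$
The upper bound in (16) follows from (2) and (5). The lower bound follows from (3), because $|D_n(x-k/n)|\ge2n/\pi$ on the left half of $J_k$. This proves (15).

Clearly (b) implies (c). Now assume (c). Take a smooth even $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\psi(y)=\chi(y)-\chi(2y)$ and, for dyadic $N\ge1$,
$$W_N(x)=\sum_t\psi(t/N)\,c_{ij}(t)\,e(-tx).$$
The partial sums of $c_{ij}(0)+\sum_NW_N$ are convolutions of $\mu_{ij}$ with an approximate identity. By (8), $\mu_{ij}$ has no atoms, so their integrals over an arc converge to its measure.

Apply Lemma 3 to $\psi(y)/y$ and to $y\psi(y)$. It shows that $W_N$ has a primitive bounded pointwise by $C\varphi(N)M_N$, and that $|W_N'|\le C\varphi(N)N^2M_N$. Let $I=[x-h,x)$ and $I'=[x,x+h)$. We estimate $\int_IW_N-\int_{I'}W_N$ by the primitive when $N>1/h$ and by the derivative otherwise. By (12),
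$$|\mu_{ij}(I)-\mu_{ij}(I')|\le C\varphi(1/h)M_{1/h}(x)+C\sum_{N\le1/h}\varphi(N)(Nh)^2M_N(x),\tag{17}$$
where $N$ is dyadic. By (7), $M_{1/h}(x)\asymp M(I)\asymp M(I')$.

We use (17) twice. First, (12) bounds its last sum by
$$CM_{1/h}(x)\sum_{N\le1/h}\varphi(N)(Nh)^\gamma=o(M_{1/h}(x)),$$
uniformly as $h\to0$. So $\mu$ is symmetric. In particular, $\mu_{ii}(B(x,2h))/\mu_{ii}(B(x,h))\to2$ uniformly, and the exponent $2-\gamma$ in (12) may be replaced by $1+\beta$ for any $\beta>0$.

Second, choose $\beta<1-\alpha$ and use $\varphi(N)\le(Nh)^{-\alpha}\varphi(1/h)$. The last sum in (17) is now at most
$$C\varphi(1/h)M_{1/h}(x)\sum_{N\le1/h}(Nh)^{1-\alpha-\beta}\le C\varphi(1/h)M_{1/h}(x).$$
This proves (a). The statement without rates follows by choosing a gauge as in Section 2.1. ∎

### 3.4 Phase Transitions and Critical Rates

Our main examples are Riesz products [16, Ch. V]. Given a gauge, put $a_g=\varphi(3^g)/2$ and
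$$P_G^\pm(x)=\prod_{g=0}^{G-1}\big(1\pm a_g\cos2\pi3^gx\big).$$
The measures $P_G^\pm\,dx$ converge weakly to even probability measures $\nu_\pm$. The associated Gaussian series have explicit covariances. If $t=\sum_gs_g3^g$ with digits $s_g\in\{-1,0,1\}$, the covariance at lag $t$ is $\prod_{g:s_g\ne0}(\pm a_g/2)$.

**Lemma 4.** *The measures $\nu_\pm$ satisfy (A) and are $\varphi$-symmetric. If $3^{-G}\le|I|<3^{1-G}$ and $x$ lies in the closure of $I$, then*
$$\nu_\pm(I)=(1+O(a_G))\,|I|\,P_G^\pm(x).\tag{18}$$

*Proof.* Write $d\nu_\pm=P_G^\pm\,d\tau$, where $\tau$ is the Riesz product over $g\ge G$. Since $a_g\le3^{\alpha(G-g)}a_G$ for $g<G$,
$$|(\log P_G^\pm)'|\le C\sum_{g<G}a_g3^g\le Ca_G3^G.$$
So $P_G^\pm$ varies on $I$ by a factor $1+O(a_G)$.

Consider the Fourier coefficients $\hat\tau(t)$ for which the leading digit of $t$ is in position $g\ge G$. These have $|t|\ge3^g/2$, and their moduli sum to at most $a_G(3/2)^{g-G}$. Hence
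$$\big|\tau(I)-|I|\big|\le\sum_{t\ne0}\frac{|\hat\tau(t)|}{|t|}\le Ca_G3^{-G}.$$
This proves (18), which implies (A) and gives (3) for short arcs. It also bounds the mass of all longer arcs from below, so (3) holds for them too. ∎

In the next theorem, the square condition in (i) is the classical threshold for singular symmetric measures [1, 2, 3]. The argument for (iii) is Bernstein's [16, Ch. VI]. Theorem 1 turns both into statements about the DFT.

**Theorem 2.** *Let $\varphi$ be a gauge, and let $\mathcal C_\varphi$ be the class of scalar series satisfying (A) and $\varepsilon_n=O(\varphi(n))$.*

*(i) If $\sum\varphi(n)^2/n<\infty$, every member has a spectral density $f$ with $\log f$ of vanishing mean oscillation, and every Gaussian member is strongly mixing. Otherwise some Gaussian member has a purely singular spectrum, and so is perfectly predictable from its past.*

*(ii) If $\sum\varphi(n)/n<\infty$, every member has a continuous positive spectral density. Otherwise some member has no bounded spectral density.*

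*(iii) Every member has absolutely summable covariances if and only if $\sum\varphi(n)/\sqrt n<\infty$.*

*(iv) A scalar series satisfying (A) and $\varepsilon_n=o(1/n)$ is white noise, that is, $c_{11}(t)=0$ for $t\neq0$.*

*Proof.* (i) Members of $\mathcal C_\varphi$ have $\varphi$-symmetric spectra by Theorem 1. Fix an arc $I$, and let $f_g$ be the average density of $\mu$ on the partition of $I$ into $2^g$ equal arcs. Then $f_g=f_{g-1}(1+\xi_g)$, where $\xi_g$ takes opposite values on the two halves of each arc of the previous partition. By (3),
$$|\xi_g|\le\min\{\theta',\,C\varphi(2^g/|I|)\}$$
for a fixed $\theta'<1$.

Suppose the series in (i) converges. Then $\sigma^2=\sum_{g\ge1}\varphi(2^g/|I|)^2$ is finite and tends to zero with $|I|$. The mean of $f_g^2$ over $I$ is at most $f_0^2\exp(C\sigma^2)$, so the martingale $f_g$ converges almost everywhere and in $L^2$ to a density $f$ of $\mu$. The $\xi_g$ are orthogonal and $\log(f/f_0)=\sum_g\xi_g+O(\sigma^2)$. Therefore
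$$\frac1{|I|}\int_I|\log f-\log f_0|^2\,dx\le C(\sigma^2+\sigma^4),$$
and $\log f$ has vanishing mean oscillation.

Every such function is $u+\tilde v$ with $u,v$ continuous, where $\tilde v$ is the conjugate function [15]. A Gaussian series with density $\exp(u+\tilde v)$ is strongly mixing by the Helson–Sarason theorem [7, 14].

If the series diverges, then $\sum a_g^2=\infty$. Zygmund's theorem [16, Ch. V, §7] states that a Riesz product with frequency ratios at least $3$ is then singular. By Lemma 4 and Theorem 1, the Gaussian series with spectrum $\nu_+$ lies in $\mathcal C_\varphi$. Its prediction error is zero by the Kolmogorov–Szegő formula.

(ii) If the series converges, the same product representation gives
$$|\log f-\log f_0|\le C\sum_{g\ge1}\varphi(2^g/|I|)\quad\text{almost everywhere on }I.\tag{19}$$
The right side tends to zero with $|I|$, so $\log f$ has a continuous version. If the series diverges, (18) gives $3^G\nu_+([0,3^{-G}))\asymp\prod_{g<G}(1+a_g)\to\infty$.

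(iii) The condition is equivalent to $\sum\sqrt N\varphi(N)<\infty$ over dyadic $N$. If it holds, $f$ is bounded by (ii), and Lemma 3 gives $|W_N|\le C\varphi(N)$. By Parseval and Cauchy–Schwarz,
$$\sum_t|\psi(t/N)c_{11}(t)|\le C\sqrt N\varphi(N).$$
Since $\sum_N\psi(t/N)=1$ for $t\ne0$, the covariances are absolutely summable.

Suppose the condition fails. By (ii) we may assume $\sum\varphi(N)<\infty$ over dyadic $N$. The Rudin–Shapiro signs $s_t=\pm1$ satisfy $|\sum_{t=0}^{L-1}s_te(tx)|\le C\sqrt L$ for all $L$ and $x$ [13]. Put
$$U_N(x)=\frac{\varphi(N)}{\sqrt N}\sum_{t=0}^{N-1}s_t\cos2\pi(N+t)x,\qquad f=A+\sum_NU_N.$$
Since $|U_N|\le C\varphi(N)$, we can choose the constant $A$ so that $f\ge1$. Summation by parts bounds $U_N'$ by $CN\varphi(N)$ and a primitive of $U_N$ by $C\varphi(N)/N$. For adjacent arcs of length $h$, it follows that
$$\Big|\int_If-\int_{I'}f\Big|\le C\sum_N\varphi(N)\min\{Nh^2,1/N\}\le Ch\varphi(1/h).$$
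So $f$ defines a member of $\mathcal C_\varphi$, and its covariances have absolute sum $A+\sum_N\sqrt N\varphi(N)=\infty$.

(iv) The variances of the $n$ DFT components sum to $nc_{11}(0)$. Hence (13) gives
$$|c_{11}(t)-c_{11}(t-n)|\le n\varepsilon_nc_{11}(0)\to0\qquad(t\ge1).$$
Thus $c_{11}(t)$ is constant for $t\ge1$. The constant is the Cesàro limit of the covariances, which is $\mu(\{0\})=0$. ∎

By (iv), the rate $O(1/n)$ obtained in [4] for autoregressions cannot be improved uniformly in frequency for any nonwhite series satisfying (A). The slower power rates have an exact description.

**Corollary 1.** *Let $0<\alpha<1$. A scalar series satisfying (A) has $\varepsilon_n=O(n^{-\alpha})$ if and only if it has a positive spectral density that is Hölder continuous of order $\alpha$.*

*Proof.* Necessity follows from (19) with $\varphi(u)=u^{-\alpha}$. Conversely, such a density satisfies (3), and Theorem 1 applies. ∎

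## 4 Application to Spectral Hub Screening

For a real series, $Y_n^{(i)}(n-k)$ is the conjugate of $Y_n^{(i)}(k)$. So (15) controls the real and imaginary parts of all components with frequencies in $(0,1/2)$. If the series is Gaussian and its spectrum is symmetric, any fixed number of these standardized components, taken from distinct window–frequency pairs, are asymptotically independent. For fixed $p$, this is the sampling model used in [4].

The target of screening at frequency $x\in[0,1)$ is the *population graph*. It joins $i\ne j$ when $|r_n^{ij}(x)|\ge\rho$, where
$$r_n^{ij}(x)=\operatorname{cor}\big(Y_n^{(i)}(\lfloor nx\rfloor),Y_n^{(j)}(\lfloor nx\rfloor)\big).$$
The next theorem identifies the decorrelation rates that guarantee a limit for these correlations.

**Theorem 3.** *Let $p\ge2$ and let $\varphi$ be a gauge.*

*(i) Suppose $\sum\varphi(n)^2/n<\infty$. If (A) holds and $\varepsilon_n=O(\varphi(n))$, then $\mu$ has a density $(f_{ij})$, and $r_n^{ij}\to f_{ij}/(f_{ii}f_{jj})^{1/2}$ Lebesgue-almost everywhere.*

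*(ii) Suppose $\sum\varphi(n)^2/n=\infty$. There is a Gaussian series with singular spectrum, satisfying (A) and (15), such that all $r_n^{ij}$ with $i\ne j$ equal one function $r_n\ge0$, and for Lebesgue-almost every $x$,*
$$\liminf_{n\to\infty}r_n(x)=0,\qquad\limsup_{n\to\infty}r_n(x)=1.$$
*At such $x$ and any threshold $\rho\in(0,1)$, every vertex of the population graph has degree $p-1$ for infinitely many $n$ and is isolated for infinitely many $n$.*

*Proof.* (i) By Theorem 2, each $\mu_{ii}$ has an almost everywhere positive density, so each $\mu_{ij}$ has a density too. For $k=l=\lfloor nx\rfloor$ and $s=s'$, the kernel (1) has integral one and satisfies $|K(y)|\le Cn(1+n\|y-x\|)^{-2}$. The covariance therefore converges to $f_{ij}(x)$ at each Lebesgue point of $f_{ij}$.

(ii) Let $Z^{(0)},\dots,Z^{(p)}$ be independent Gaussian series, where $Z^{(0)}$ has spectrum $\nu_+$ and the others have spectrum $\nu_-$. Put $X^{(i)}=Z^{(0)}+Z^{(i)}$. Then $\mu_{ij}=\nu_++\mathbf 1_{i=j}\,\nu_-$ is singular and $\varphi$-symmetric, so (15) holds.

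Let $v_\pm$ be the DFT variances at index $\lfloor nx\rfloor$ under $\nu_\pm$. Then $r_n(x)=v_+/(v_++v_-)$. For $n=3^G$, (16) and (18) give $v_\pm\asymp P_G^\pm(x)$. It therefore suffices to show that $L_G=\log(P_G^+/P_G^-)$ is almost everywhere unbounded above and below.

Write $a_g=2z_g/(1+z_g^2)$ with $a_g/2\le z_g\le a_g\le1/2$. Expanding $\log|1\pm z_ge(3^gx)|^2$ gives
$$L_G(x)=4\sum_{\ell\ge1\text{ odd}}\frac1\ell\sum_{g<G}z_g^\ell\cos2\pi\ell3^gx.$$
Put $\sigma_G^2=\sum_{g<G}z_g^2$, which tends to infinity. All the coefficients are nonnegative, so $\|L_G\|_{L^2}^2\ge8\sigma_G^2$.

The $L^4$ and $L^2$ norms of lacunary sums with ratio $3$ are comparable [16, Ch. V, §8]. Thus the inner sum has $L^4$ norm at most $C2^{-\ell}\sigma_G$, and $\|L_G\|_{L^4}\le C\sigma_G$. By the Paley–Zygmund inequality, $\{|L_G|\ge\sigma_G\}$ has measure at least $c$ for every $G$. Hence $\sup_G|L_G|=\infty$ on a set of positive measure.

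Since $L_G(x+1/2)=-L_G(x)$, the sets $\{\sup_GL_G=\infty\}$ and $\{\inf_GL_G=-\infty\}$ have equal, and therefore positive, measure. A translation by a triadic rational changes only finitely many factors of $P_G^\pm$, so it preserves both sets. These translations are dense in $\mathbb T$, and so both sets have full measure. ∎

## 5 Examples

**Absolute summability is neither sufficient nor necessary.** Differenced white noise has only three nonzero covariances, and its density is $4\sin^2\pi x$. The masses of $[h,2h)$ and $[0,h)$ have ratio tending to $7$, so $\varepsilon_n\not\to0$. In the other direction, Theorem 2 gives a series with nonsummable covariances and $\varepsilon_n=O(n^{-1/2})$. It also gives a series with no spectral density and $\varepsilon_n=O((\log n)^{-1/2})$, and shows that the exponent $1/2$ cannot be increased in either example.

**The atom at zero must be excluded.** White noise plus an independent random constant has $\varepsilon_n=0$ for all $n$, although its spectrum is not symmetric.

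**Dyadic window lengths do not suffice for the converse.** Let
$$\mu=\sum_{G\ge1}w_G\sum_{0<k<2^G}\delta_{k/2^G}$$
with rapidly decreasing $w_G>0$. At $n=2^G$, the first $G$ terms add nothing to the covariances between distinct frequencies, and add at least $nw_G$ to each variance with $k\ne0$. By Cauchy–Schwarz, $\varepsilon_{2^G}^2\le w_G^{-1}\sum_{g>G}2^gw_g$. This can tend to zero arbitrarily fast, although $\mu$ satisfies (A) and is purely atomic.

## 6 Conclusion

Under (A) and in fixed dimension, the hypothesis of the decorrelation theorem in [4] can be replaced by symmetry of the spectral measure and by nothing weaker. Its uniform rate can be improved to $o(1/n)$ only for white noise. For gauges, the condition $\sum\varphi(n)^2/n<\infty$ separates the rates that guarantee a limiting correlation matrix at almost every frequency from those that allow every hub to appear and disappear indefinitely. These results concern the untapered DFT and pairwise correlations. They do not assert joint independence of a growing number of frequencies, and they leave open the exact description of the class $\varepsilon_n=O(1/n)$.
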